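# One Averaging Inequality Explains Early Learning of Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the early-learning and memorization theorem of Liu, Niles-Weed, Razavian and Fernandez-Granda. The theorem says that a linear classifier, trained by gradient descent on a high-dimensional Gaussian mixture with corrupted labels, first predicts the true labels and later fits the corrupted ones. Our proof has two parts. First, one application of the Cauchy–Schwarz inequality controls the gradient, its coefficients, and the accuracy reached in the early phase. No symmetrization, contraction or martingale concentration is needed. Second, we discard the signal direction, after which the label noise disappears from the separability problem and a two-term recursion solves it. The argument recovers the constants in the original statements, covers every noise level, and applies to a wider range of dimensions.

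## 1 Introduction

Classifiers trained on partly mislabeled data often learn the correct rule before they fit the errors [1]. Liu, Niles-Weed, Razavian and Fernandez-Granda [9, Theorem 1] showed that this already happens for logistic regression on two Gaussian clusters. Their proof uses a different tool for each conclusion. It follows the trajectory by an induction over a convex cone, bounds the accuracy by empirical-process theory, and proves separability by combining Schläfli's counting theorem with an optimization over labelings.

In this work we show that much less is needed. Our contributions are as follows:

- In Sections A.2 and A.3 we derive the claims about the early phase from a one-line deterministic inequality, applied to three kinds of test function.
- In Section A.4 we prove memorization using a separator orthogonal to the signal. This removes the optimization over labelings, and relaxes the condition $p/n>1-\Delta/2$ to $\liminf p/n>1/2$.
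- Throughout, we treat all noise levels $\Delta\in(0,1)$ together. Ref. [9] states the theorem in this range but writes out the early phase only for $\Delta\le 1/2$.

We use no result from [9]. The standard facts that we need about Gaussian matrices, random half-spaces and gradient descent are proved in a few lines each.

## 2 Related Work

To our knowledge, the argument in [9] is the only earlier proof of the full theorem. Here we describe neighboring results and identify the ideas we borrow.

*Early-learning* guarantees exist for several models. Ref. [7] analyzes neural networks on clustered data through the approximate low rank of the Jacobian. Our view of the data as a perturbed rank-one matrix is in the same spirit. Ref. [14] proves an analogue of the accuracy claim of [9] for instance-dependent noise. Ref. [8] shows that clean examples are learned first, assuming that the clean and noisy gradients remain antiparallel. Ref. [2] obtains minimax risk bounds for early stopping on noisy Gaussian mixtures with decaying spectra.

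*Linear separability* of symmetric random points was settled by Wendel [13] and Cover [4], using a recursion that goes back to Schläfli. Lemma 7 is a one-sided version of their argument. Wagner and Welzl [12] showed that the symmetric case is the least favorable among absolutely continuous laws, so the sufficiency of $\liminf p/n>1/2$ is known. We do not need their theorem, because we split off the signal coordinate, as in [3, 6]. Sharp thresholds for related models appear in [3, 5]. To pass from separability to memorization we reproduce the argument of [10, Lemma 1], which [9] cites.

From [9] we keep the form of the stopping time, the computation of the initial accuracy, and the idea of combining a Lipschitz bound with the spectral norm of the noise. Lemma 9 of that paper does this for $\tanh$. Our observation is that the same idea also gives the accuracy bound, which has the most technical proof in [9]. In addition, we fix a time horizon in advance, so the iterates stay bounded without any induction.

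## 3 Early learning and memorization in a linear model

Fix a unit vector $\mathbf v\in\mathbb R^p$. We observe $n$ independent examples. The $i$th has a true class $\varepsilon_i^*\in\{\pm1\}$ and features $\mathbf x_i\sim\mathcal N(\varepsilon_i^*\mathbf v,\sigma^2I_p)$. Independently with probability $\Delta$, its label is replaced by a uniform random sign. We call the observed label $\varepsilon_i$.

Two-class softmax regression depends on its weight vectors only through $\theta=\Theta_1-\Theta_2$, and its cross entropy is

$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\log\left(1+e^{-\varepsilon_i\theta^\top\mathbf x_i}\right).
$$

As in [9], we draw $\theta_0$ uniformly from the sphere of radius $2$, independently of the data, and set $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. Ref. [9] takes $\eta<1$. We allow $0<\eta\le2$, which also covers descent on $(\Theta_1,\Theta_2)$, since that doubles the step in $\theta$.

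**Theorem 1 (Informal).** *For every $\Delta\in(0,1)$ there is a $\sigma_\Delta>0$ with the following property. Fix $0<\sigma\le\sigma_\Delta$, and let $n,p\to\infty$ with $p\le n$ and $\liminf p/n>1/2$. With probability $1-o(1)$, there is a time $T$ of order $1/\eta$ such that:*

- ***Early learning.*** *Before time $T$, the negative gradient is nearly parallel to $\mathbf v$. The accuracy on the mislabeled examples rises from about $1/2$ at time $0$ to nearly $1$ at time $T$.*
- ***Gradient coefficients.*** *From time $0$ to time $T$, the mean square of the coefficients in the gradient falls on the clean examples and rises on the mislabeled ones.*
- ***Memorization.*** *For all sufficiently large $t$, the classifier $\theta_t$ agrees with every observed label.*

Since $1-\Delta/2>1/2$, this includes the whole range $p/n\in(1-\Delta/2,1)$ of [9]. Appendix A contains the formal statements and their proofs. Table 1 matches them with the original ones.

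| Claim | Proof in [9] | Proof here |
|---|---|---|
| Correlation at least $1/6$ | Proposition 3: induction over a cone | Proposition 2: fixed horizon and (4) |
| Accuracy from at most $.5001$ to above $.9999$ | Theorem 4: symmetrization, contraction, Azuma's inequality | Theorem 3: (4) for a hinge function |
| Mean squares change by more than $.05$ when $\Delta\le1/2$ | Proposition 5: separate estimates at times $0$ and $T$ | Proposition 4: (4) at both times |
| Memorization | Theorem 6: Schläfli's theorem, a linear program, and [10] | Theorem 5: projection, a recursion, and the argument of [10] |

*Table 1: Comparison of the two proofs. Inequality (4) is stated and proved in Section A.1.*

Two ideas drive the proof. First, for bounded $\theta$, the true margins $\varepsilon_i^*\theta^\top\mathbf x_i$ are on average within $O(\sigma)$ of the single number $\theta^\top\mathbf v$. This holds for all such $\theta$ at once, so it does not matter that the iterates depend on the data. Second, the signed examples $\varepsilon_i\mathbf x_i$ become centered Gaussian vectors when projected onto $\mathbf v^\perp$, whichever labels were flipped.

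## 4 Discussion and Future Work

We have shown that early learning in this model is a deterministic consequence of a small spectral norm, and that separability is a consequence of symmetry. Like the original proof, ours needs $\sigma$ to be small in terms of $\Delta$, and we have not optimized $\sigma_\Delta$. A natural next question is whether the same approach can describe the regularized dynamics proposed in [9].

## A Proof of early learning and memorization

Sections A.2, A.3 and A.4 state and prove the three parts of Theorem 1. Two standard probabilistic facts are proved in Section A.5.

### A.1 Notation and the averaging inequality

Write

$$
\mathbf b_i:=\varepsilon_i^*\mathbf x_i=\mathbf v+\sigma\mathbf z_i,\qquad s_i:=\varepsilon_i\varepsilon_i^*,\qquad m_t:=\theta_t^\top\mathbf v .
$$

The $\mathbf z_i$ are i.i.d. standard Gaussian vectors. The $s_i$ are i.i.d. signs of mean $1-\Delta$, independent of the $\mathbf z_i$. Let $C=\{i:s_i=1\}$ and $W=\{i:s_i=-1\}$ index the clean and the wrong labels. With $h(u):=\tanh(u/2)$, differentiation gives

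$$
\mathbf g(\theta):=-\nabla\mathcal L(\theta)=\frac1{2n}\sum_{i=1}^n\kappa_i(\theta)\,s_i\mathbf b_i,\qquad \kappa_i(\theta):=1-s_ih(\theta^\top\mathbf b_i)\in(0,2). \tag{1}
$$

Here $\kappa_i=|h(\theta^\top\mathbf x_i)-\varepsilon_i|$ is the magnitude of the $i$th gradient coefficient. It equals twice the absolute difference between a softmax output and the corresponding entry of the one-hot label.

Set

$$
\tau:=\min\left\{\frac1{10},\frac{1-\Delta}5\right\},\qquad T:=\inf\{t\ge0:m_t\ge\tau\}.
$$

For $\Delta\le1/2$ we have $\tau=1/10$, the threshold used in [9].

We write $O(\sigma)$ for a scalar or vector of norm at most $c_\Delta\sigma$, where $c_\Delta$ depends only on $\Delta$. Finitely many inequalities below require $\sigma$ to be small in terms of $\Delta$ alone. We choose $\sigma_\Delta$ so that they all hold, and we assume the hypotheses of Theorem 1 throughout.

Let $\mathbf Z$ and $\mathbf B$ be the matrices with rows $\mathbf z_i^\top$ and $\mathbf b_i^\top$. By Lemma 6, with probability $1-o(1)$,

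$$
\|\mathbf Z\|\le6\sqrt n,\qquad\Big|\frac1n\sum_i s_i-(1-\Delta)\Big|\le\sigma,\qquad|m_0|\le\sigma. \tag{2}
$$

Call this event $\mathcal E$. On $\mathcal E$ we have $|C|,|W|\ge(\Delta-\sigma)n/2\ge\Delta n/4$ and $\|\mathbf B\|\le(1+6\sigma)\sqrt n\le\frac43\sqrt n$. Since $0<\kappa_i<2$ and $|h'|\le1$, it follows from (1) that for every $\theta$,

$$
\|\mathbf g(\theta)\|\le\frac{\|\mathbf B\|}{\sqrt n}\le\frac43,\qquad\|\nabla^2\mathcal L(\theta)\|\le\frac{\|\mathbf B\|^2}{2n}\le\frac89. \tag{3}
$$

Now let $f:\mathbb R\to\mathbb R$ be $K$-Lipschitz, let $\|\theta\|\le6$, and let $I$ be $C$, $W$ or $\{1,\dots,n\}$. On $\mathcal E$, Cauchy–Schwarz gives the *averaging inequality*

$$
\Big|\frac1{|I|}\sum_{i\in I}f(\theta^\top\mathbf b_i)-f(\theta^\top\mathbf v)\Big|\le\frac{K\sigma}{|I|}\sum_{i\in I}|\theta^\top\mathbf z_i|\le\frac{K\sigma\|\mathbf Z\theta\|}{\sqrt{|I|}}\le\frac{72K\sigma}{\sqrt\Delta}. \tag{4}
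$$

*Remark on normalization.* The appendix of [9] writes the coefficients with $\tanh u$ in place of $\tanh(u/2)$, which corresponds to the loss $\frac12\mathcal L(2\theta)$. Our proofs hold verbatim with that choice, in the dynamics or in the coefficients of Proposition 4. We use only that the loss is nonnegative and that $h:\mathbb R\to(-1,1)$ is smooth, odd, increasing and $1$-Lipschitz, with $h(\tau)\ge\tau/3$.

### A.2 Early learning

We begin with the direction of the gradient and the length of the early phase.

**Proposition 2.** *On $\mathcal E$, we have $\tau/(2\eta)\le T\le\lceil3/(4\eta)\rceil$ and $\|\theta_T\|\le6$. Moreover, for every $t<T$,*

$$
\|\theta_t-\theta_0\|\le1\qquad\text{and}\qquad\frac{\mathbf g(\theta_t)^\top\mathbf v}{\|\mathbf g(\theta_t)\|}\ge1-O(\sigma)\ge\frac16 .
$$

*Proof.* Let $N=\lceil3/(4\eta)\rceil$. By (3), each step has length at most $4\eta/3\le8/3$. Hence $\|\theta_t-\theta_0\|\le1$ for $t<N$, and $\|\theta_t\|\le6$ for $t\le N$.

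Substitute $\mathbf b_i=\mathbf v+\sigma\mathbf z_i$ in (1). For $t\le N$,

$$
\begin{aligned}
\mathbf g(\theta_t)&=\frac1{2n}\sum_i\big(s_i-h(\theta_t^\top\mathbf b_i)\big)\mathbf v+\frac\sigma{2n}\sum_i\kappa_i(\theta_t)s_i\mathbf z_i\\
&=\tfrac12\big(1-\Delta-h(m_t)\big)\mathbf v+O(\sigma).
\end{aligned} \tag{5}
$$

For the first term we used (2), and (4) with $f=h$. The second term has norm at most $\sigma\|\mathbf Z\|/\sqrt n\le6\sigma$.

When $t<T$ we have $h(m_t)\le h(\tau)\le\tau$, so the coefficient of $\mathbf v$ in (5) is at least $\frac12(5\tau-\tau)=2\tau$. If $T>N$, summing the first $N$ steps would give

$$
m_N\ge-\sigma+\eta N\big(2\tau-O(\sigma)\big)\ge\tfrac32\tau-O(\sigma)>\tau,
$$

contrary to the definition of $T$. So $T\le N$, which gives the bounds on the iterates. For $t<T$, the vector $\mathbf g(\theta_t)$ is then within $O(\sigma)$ of $c\mathbf v$ for some $c\ge2\tau$, which gives the correlation bound. Finally, $\frac43\eta T\ge m_T-m_0\ge\tau-\sigma\ge\frac23\tau$. ∎

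The classifier $\theta$ predicts the true class of example $i$ exactly when $\theta^\top\mathbf b_i>0$. Its accuracy on the mislabeled examples is therefore

$$
\hat{\mathcal A}(\theta):=\frac1{|W|}\sum_{i\in W}\mathbf 1\{\theta^\top\mathbf b_i>0\}.
$$

**Theorem 3.** *With probability $1-o(1)$,*

$$
\hat{\mathcal A}(\theta_0)\le.5001\qquad\text{and}\qquad\hat{\mathcal A}(\theta_T)\ge1-O(\sigma)>.9999 .
$$

*Proof.* Given $\theta_0$ and $W$, the indicators in $\hat{\mathcal A}(\theta_0)$ are i.i.d. with mean $\Phi(m_0/(2\sigma))$, where $\Phi$ is the standard Gaussian distribution function. In probability, $|W|\to\infty$, and $m_0\to0$ because $\mathbb E m_0^2=4/p$. By Chebyshev's inequality, $\hat{\mathcal A}(\theta_0)\to1/2$ in probability.

For the second claim take $f(u)=\max\{1-u/\tau,0\}$. This function is $1/\tau$-Lipschitz, dominates $\mathbf 1\{u\le0\}$, and vanishes at $m_T$. On $\mathcal E$, inequality (4) with $I=W$ gives $1-\hat{\mathcal A}(\theta_T)\le f(m_T)+O(\sigma)=O(\sigma)$. ∎

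### A.3 Gradient coefficients

Next we compare the coefficients at the two ends of the early phase. Let $Q_I(t):=\frac1{|I|}\sum_{i\in I}\kappa_i(\theta_t)^2$.

**Proposition 4.** *On $\mathcal E$,*

$$
Q_C(T)<Q_C(0)-\tau/2\qquad\text{and}\qquad Q_W(T)>Q_W(0)+\tau/2 .
$$

*For $\Delta\le1/2$, the gap $\tau/2$ equals $.05$.*

*Proof.* The functions $(1\mp h)^2$ are $4$-Lipschitz. For $t\in\{0,T\}$, inequality (4) gives

$$
Q_C(t)=(1-h(m_t))^2+O(\sigma),\qquad Q_W(t)=(1+h(m_t))^2+O(\sigma).
$$

At $t=0$ both are $1+O(\sigma)$, by (2). At $t=T$ we have $\tau/3\le h(m_T)<1$. Since $\tau\le1/10$, this gives $Q_C(T)\le1-0.6\tau+O(\sigma)$ and $Q_W(T)\ge1+0.6\tau-O(\sigma)$. Both claims follow for small $\sigma$. ∎

### A.4 Memorization

It remains to describe the behavior as $t\to\infty$.

**Theorem 5.** *With probability $1-o(1)$, the observed classes are linearly separable, and $\varepsilon_i\theta_t^\top\mathbf x_i\to+\infty$ as $t\to\infty$ for every $i$. The separability claim needs only $\sigma>0$ and $\liminf p/n>1/2$.*

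*Proof.* The projections of the vectors $\varepsilon_i\mathbf x_i/\sigma=s_i\mathbf v/\sigma+s_i\mathbf z_i$ onto $\mathbf v^\perp$ are i.i.d. standard Gaussian vectors in dimension $p-1$. By Lemma 7, with probability at least $\mathbb P[\mathrm{Bin}(n,1/2)<p-1]=1-o(1)$, some $\mathbf u\in\mathbf v^\perp$ satisfies $\varepsilon_i\mathbf u^\top\mathbf x_i>0$ for all $i$. This proves separability.

Rescale $\mathbf u$ so that $s_i\mathbf u^\top\mathbf b_i=\varepsilon_i\mathbf u^\top\mathbf x_i\ge1$ for all $i$, and suppose that $\mathcal E$ also holds. Taylor's theorem, (3) and $\eta\le2$ give

$$
\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\Big(\eta-\frac49\eta^2\Big)\|\mathbf g(\theta_t)\|^2\ge\frac\eta9\|\mathbf g(\theta_t)\|^2 .
$$

Since $\mathcal L\ge0$, we get $\mathbf g(\theta_t)\to0$. By (1), $\frac1{2n}\sum_i\kappa_i(\theta_t)\le\mathbf u^\top\mathbf g(\theta_t)\to0$. Each of the positive numbers $\kappa_i(\theta_t)=1-h(\varepsilon_i\theta_t^\top\mathbf x_i)$ therefore tends to $0$, which forces $\varepsilon_i\theta_t^\top\mathbf x_i\to+\infty$. ∎

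Propositions 2 and 4 and Theorems 3 and 5 together prove Theorem 1.

### A.5 Auxiliary lemmas

**Lemma 6.** *If $p\le n$, $p\to\infty$ and $\sigma>0$ is fixed, then (2) holds with probability $1-o(1)$.*

*Proof.* The last two bounds follow from Chebyshev's inequality, because $\mathrm{Var}(\frac1n\sum_is_i)\le1/n$ and $\mathbb Em_0^2=4/p$.

The first is the usual net argument [11, Section 4.4]. By comparing volumes, the unit spheres of $\mathbb R^n$ and $\mathbb R^p$ have $1/4$-nets of at most $9^n$ points each. Approximating the top singular vectors by net points $\mathbf a,\mathbf w$ gives $\|\mathbf Z\|\le\max_{\mathbf a,\mathbf w}\mathbf a^\top\mathbf Z\mathbf w+\frac12\|\mathbf Z\|$. Each $\mathbf a^\top\mathbf Z\mathbf w$ is standard Gaussian, so a union bound yields $\mathbb P[\|\mathbf Z\|>6\sqrt n]\le81^ne^{-9n/2}$. This tends to $0$ because $e^{9/2}>90$. ∎

**Lemma 7.** *Let $\mathbf w_1,\dots,\mathbf w_n$ be i.i.d. standard Gaussian vectors in $\mathbb R^d$. Let $q(n,d)$ be the probability that some $\mathbf u$ satisfies $\mathbf u^\top\mathbf w_i>0$ for all $i$. Then $q(n,d)\ge\mathbb P[\mathrm{Bin}(n,1/2)<d]$.*

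*Proof.* If $n=0$ the left side is $1$, and if $d=0$ the right side is $0$. For $n,d\ge1$, consider the open set $U=\{\mathbf u:\mathbf u^\top\mathbf w_i>0\text{ for all }i<n\}$. Let $E_\pm$ be the event that $\pm\mathbf u^\top\mathbf w_n>0$ for some $\mathbf u\in U$. By symmetry, each has probability $q(n,d)$.

Almost surely $\mathbf w_n\ne0$. Since $U$ is open, at least one of $E_\pm$ occurs if $U$ is nonempty, and both occur if $U$ meets $\mathbf w_n^\perp$. The first condition has probability $q(n-1,d)$. The second has probability $q(n-1,d-1)$, as we see by conditioning on $\mathbf w_n$ and projecting the other vectors onto $\mathbf w_n^\perp$. Hence

$$
2q(n,d)=\mathbb P[E_+\cup E_-]+\mathbb P[E_+\cap E_-]\ge q(n-1,d)+q(n-1,d-1).
$$

The binomial probabilities satisfy this recursion with equality, so the claim follows by induction on $n$. ∎
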